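# One Random Bit Is Worth One Full Gradient in High-Dimensional Nonconvex Mini-Batch Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mini-batch methods visit the $S$ batches of a finite sum in a cyclic or a random order. We determine how much randomness this order must contain for a method to outperform full-batch gradient descent on smooth nonconvex problems of unrestricted dimension. Suppose that a method runs $K$ iterations and takes its sequence of batches from a problem-independent list of $2^b$ sequences. For sufficiently large $S$ and $K/S$, and for $b\le K/\sqrt S$, the best worst-case expected gradient norm is
$$\Theta\Big(\sqrt{\kappa\Delta/(K/S+b)}\Big),$$
where $\kappa$ is the smoothness constant and $\Delta$ is the initial gap. No logarithmic factor is lost. The lower bound allows exact batch Hessians, unlimited memory, and unlimited randomness for other purposes. Its hard instances have exponentially large dimension. The upper bound comes from a variance-reduced method that uses, on average, a constant number of random bits per descent step.

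## 1. Introduction

When an image is reconstructed from many measurements, the data are commonly divided into $S$ batches, and one solves
$$\min_{\mathbf x\in\mathcal C}\;F(\mathbf x)+\lambda h(\mathbf x),\qquad F=\frac1S\sum_{s=1}^S F_s, \tag{1.1}$$
where $h$ is a convex regularizer and $\mathcal C\subseteq\mathbb R^N$ is convex. A nonlinear physical model makes the terms $F_s$ nonconvex and expensive to evaluate. It is then attractive to work with one batch per iteration.

Hong, Pham, Yavneh, and Unser [1] developed a quasi-Newton proximal method of this kind. They select batches either cyclically (Strategy I) or independently at random (Strategy II). Both of their guarantees contain a nonvanishing error term, and the cyclic rule performs better in their experiments. This raises the question of how far such guarantees could be improved by better gradient and Hessian estimates while the selection rule is kept. The two strategies are the ends of a range that also contains shuffled orders and pseudorandom sampling. We study this range for $h=0$ and $\mathcal C=\mathbb R^N$, a case that the convergence assumptions of [1] include.

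The extreme cases are understood. Put $T=\kappa\Delta/\varepsilon^2$. Full-batch gradient descent finds a point with $\|\nabla F\|\le\varepsilon$ from $O(ST)$ batch gradients. Emmenegger *et al.* [2], building on [3, 4], proved that deterministic methods cannot do better. With random sampling, the SARAH estimator [5] lowers the cost to $O(S+\sqrt S\,T)$, as Fang *et al.* [6] showed with SPIDER. Peng *et al.* [7] proved the matching first-order lower bound for individually smooth terms.

Less is known in between. The variance-reduced shuffling methods of Medyakov *et al.* [8] have the same $O(ST)$ guarantee as the full-batch method. The lower bounds for shuffling that are surveyed in [9] concern particular algorithms. Randomness can be reused across convex subproblems [10]. It can also be reused across general adaptive estimation tasks, at a cost per task that grows with the dimension [11]. To our knowledge, the amount of sampling randomness that nonconvex finite sums require has not been determined.

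## 2. Contributions and Roadmap

We show that, up to absolute constants, one random bit in the batch schedule has the same worst-case value as one pass over the data. For $S$ above an absolute constant and unrestricted dimension, our contributions are as follows.

- We prove that any method with $K\ge S$ iterations and a problem-independent list of $2^b$ schedules has worst-case error $\Omega(\sqrt{\kappa\Delta/(K/S+b)})$.
- We attain this bound when $K/S$ exceeds an absolute constant and $b\le K/\sqrt S$.
- We obtain a threshold. There are constants $c,C$ such that, for large $T$, methods with $b\le cT$ need $\Omega(ST)$ iterations, whereas $CT$ bits give the full variance-reduced rate $O(S+\sqrt S\,T)$.

Section 3 defines the model. Section 4 presents the hard instance and the matching method. Section 5 states the results, and Section 6 concludes. The proofs are in the appendices.

## 3. Preliminaries

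### 3.1. Notation

We write $[S]=\{1,\dots,S\}$, and logarithms are to base two. Norms are Euclidean or operator norms. The orthogonal projector onto a subspace $\mathcal V$ is $\mathbf P_{\mathcal V}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.2. Instances and Methods

An *instance* consists of functions $F_1,\dots,F_S\in C^\infty(\mathbb R^N)$, for some $N$, that have $\kappa$-Lipschitz gradients and satisfy $F(\mathbf 0)-\inf F\le\Delta$.

A *method* is a measurable randomized procedure defined in every dimension. At iteration $k\in[K]$, it selects a batch $s_k$ and evaluates $F_{s_k}$ at adaptively chosen points. An evaluation returns the value and all derivatives. The total number of evaluations is at most some number $Q$, which is arbitrary but independent of $N$. The method finally outputs a point $\hat{\mathbf x}$. We call $(s_1,\dots,s_K)$ its *schedule*.

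**Definition 3.1.** Let $b\ge0$ be an integer. A method has a *$b$-bit schedule* if, for every $N$, there is a list of at most $2^b$ sequences that contains the schedule of every run on every instance in $\mathbb R^N$. We set
$$\mathcal E(K,b)=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla F(\hat{\mathbf x})\|,$$
where the infimum is over methods with $K$ iterations and a $b$-bit schedule.

Strategy I has $b=0$, and Strategy II has $b=\lceil K\log S\rceil$. If Strategy II is driven by a pseudorandom generator, then $b$ is at most the seed length. The choice within the list may be adaptive, and all other uses of randomness are free.

## 4. Proposed Hard Instance and Matching Method

The hard instance is a chain of hidden directions that must be found one after another. We take the product form of the links, the random rotation, and the radial truncation from Carmon *et al.* [3]. The new ingredient is a *tag* for every candidate schedule at every stage of the run. A method that follows a given schedule cannot separate that schedule's tags from the hidden directions. The tags double in size along the chain, and a large tag switches off the batches that its schedule is using.

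Identifying a sample from an algorithm's queries is the theme of fingerprinting arguments [12]. Exponentially many sample-dependent coordinates also appear in [13].

### 4.1. The Hard Instance

Fix integers $J\ge1$ and $b\ge0$, and sets $A_j(\omega)\subseteq[S]$ for $j\in[J]$ and $\omega\in[2^b]$. We say that a run *follows* $\omega$ if its evaluations can be split into $J$ consecutive, possibly empty, stages such that stage $j$ uses only batches in $A_j(\omega)$. Put
$$n=J+b+6,\qquad D=1+2^bJ,\qquad a_{k,j}=2^{k-j-b}.$$

We fix five $C^\infty$ nondecreasing functions on $\mathbb R$, each with compactly supported derivative:

- $\Psi=0$ on $(-\infty,\frac12]$, $\Psi=1$ on $[\frac34,\infty)$, and $\Psi'\le5$;
- $0\le\Theta\le3$, $\Theta'\le1$, and $\Theta'=1$ on $[-1,1]$;
- $\psi=0$ on $(-\infty,\frac18]$ and $\psi=1$ on $[\frac14,\infty)$;
- $\zeta(z)=z$ on $[-22,22]$, and $|\zeta|\le23$;
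- $\beta=0$ on $(-\infty,\frac1{200}]$ and $\beta=1$ on $[\frac1{100},\infty)$.

Level $k\in[n]$ has a variable $\mathbf y_k\in\mathbb R^D$. Its coordinates are a chain coordinate $t_k$ and tag coordinates $y_k^{\omega,j}$. We write $z_k^{\omega,j}=y_k^{\omega,j}/a_{k,j}$. Level $0$ is the constant vector with $t_0=1$ and all $z_0^{\omega,j}=1$, so that $\|\mathbf y_0\|^2\le4/3$.

For $k\in[n]$ and $s\in[S]$, define
$$E_{k,s}^{\omega,i}=1-\prod_{j\le i:\ s\in A_j(\omega)}\big(1-\psi(z_{k-1}^{\omega,j})\big),\qquad M_{k,s}=\sum_{\omega,i}a_{k,i}^2E_{k,s}^{\omega,i},$$
$$P_{k,s}^-=\sum_{\omega,i}a_{k-1,i}^2E_{k,s}^{\omega,i}\,\zeta(z_{k-1}^{\omega,i}),\qquad P_{k,s}^+=\sum_{\omega,i}a_{k,i}^2E_{k,s}^{\omega,i}\,\zeta(z_k^{\omega,i}).$$
The number $E_{k,s}^{\omega,i}\in[0,1]$ indicates whether batch $s$ passes the tag $(\omega,i)$ to level $k$, and $M_{k,s}$ is the total weight of the tags passed. The links and their sum are
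$$L_{k,s}=\big(1-\beta(M_{k,s})\big)\,\Psi(t_{k-1}+P^-_{k,s})\,\Theta(t_k+P^+_{k,s}),\qquad \Lambda_s(\mathbf y)=\sum_{k=1}^nL_{k,s}. \tag{4.1}$$

We now hide the coordinates. Let $\vartheta$ be smooth, with $\vartheta(r)=r$ on $[0,20]$, $0\le\vartheta'\le1$, and $\vartheta$ constant on $[21,\infty)$. On $\mathbb R^d$, set
$$\chi(\mathbf x)=\int_0^{\|\mathbf x\|}\vartheta(r)\,dr,\qquad \rho=\nabla\chi.$$
The map $\rho$ is the identity on the ball of radius $20$. It satisfies $\|\rho\|\le21$, $\|D\rho\|\le1$, and $\|D^2\rho\|\le C$, uniformly in $d$. Given matrices $\mathbf U_k\in\mathbb R^{d\times D}$ with orthonormal columns, we define on $\mathbb R^{nd}$
$$f_s(\mathbf x)=\sum_{k=1}^n\chi(\mathbf x_k)-\Lambda_s(\mathbf y(\mathbf x)),\qquad \mathbf y_k(\mathbf x)=\mathbf U_k^{\mathsf T}\rho(\mathbf x_k),\qquad f=\frac1S\sum_sf_s. \tag{4.2}$$

### 4.2. A Method with Few Random Bits

The method combines the recursive estimator of [5, 6] with pairwise independent sampling [14]. By itself, this combination spends $\Theta(\log S)$ bits per descent step. We save the logarithm by reusing each sample for logarithmically many steps.

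Let $S\ge16$, $T\ge1$, and $\varepsilon=\sqrt{\kappa\Delta/T}$. Let $G$ be the largest power of two not exceeding $\min\{S,2^{T+4}\}$. Partition $[S]$ into groups $\mathscr G_1,\dots,\mathscr G_G$ of size at most $2S/G$. With $\eta=\varepsilon/8$, put
$$g_i(\mathbf x)=\frac{2\kappa}{\eta^2}\cdot\frac GS\sum_{s\in\mathscr G_i}F_s\Big(\frac{\eta\mathbf x}{2\kappa}\Big),\qquad g=\frac1G\sum_ig_i.$$
Each $\nabla g_i$ is $1$-Lipschitz. Moreover,
$$g(\mathbf 0)-\inf g\le128T,\qquad \nabla g(\mathbf x)=\eta^{-1}\nabla F\big(\eta\mathbf x/(2\kappa)\big).$$

Identify $[G]$ with the field of $G$ elements. A *sample* of size $r\le G$ is the list $I=(\alpha+\alpha'\iota)_\iota$, where $\iota$ runs over $r$ fixed distinct field elements and $\alpha,\alpha'$ are independent and uniform. A sample costs $2\log G$ bits, and its entries are uniform and pairwise independent. We write $g_I$ for the average of the $g_i$ over the list.

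Set
$$p=\lceil\sqrt G\rceil,\qquad m=\lceil(\log G)/8\rceil,\qquad q=\lceil p/m\rceil.$$
Since $G\ge16$, we have $mp\le G$. Let $R$ be the least power of two with $R\ge128T$, and let $\Pi$ be the projection onto the unit ball.

**Algorithm 4.1.** Start from $\mathbf x=\mathbf 0$. For each block $r=0,\dots,\lceil R/m\rceil-1$:

1. If $q$ divides $r$, set $\mathbf v\leftarrow\nabla g(\mathbf x)$.
2. Draw independent samples $I$ and $I'$ of sizes $p$ and $mp$. Set $\mathbf x_0\leftarrow\mathbf x$.
3. For $t=0,\dots,m-1$, set
$$\mathbf v_t\leftarrow\mathbf v+\nabla g_I(\mathbf x_t)-\nabla g_I(\mathbf x_0),\qquad \mathbf x_{t+1}\leftarrow\mathbf x_t-\Pi(\mathbf v_t).$$
4. Set $\mathbf v\leftarrow\mathbf v+\nabla g_{I'}(\mathbf x_m)-\nabla g_{I'}(\mathbf x_0)$ and $\mathbf x\leftarrow\mathbf x_m$.

Finally, choose one of the first $R$ descent steps uniformly, and return its starting point multiplied by $\eta/(2\kappa)$.

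## 5. Complexity Analysis

We begin with two lemmas on the hard instance. The first shows that a nearly stationary point must reach the end of the chain.

**Lemma 5.1.** There are an absolute constant $\ell$ and an absolute integer $u\ge16$ such that the following statements hold whenever all $|A_j(\omega)|\le S/u$.

(a) Each $f_s$ is $C^\infty$ and bounded below, and its gradient is bounded and $\ell$-Lipschitz. Moreover, $f(\mathbf 0)-\inf f\le3n$.

(b) If $\|\nabla f(\mathbf x)\|\le1/16$, then the coordinate $t_n$ of $\mathbf y(\mathbf x)$ is at least $3/4$.

The second lemma identifies directions that the batches of a stage do not reveal. Let $\mathbf e_k$ and $\mathbf e_k^{\omega,i}$ be the coordinate vectors of $t_k$ and $y_k^{\omega,i}$ in $\mathbb R^{nD}$. Define
$$\mathcal N_j^\omega=\operatorname{span}\{\mathbf e_k^{\omega,i}-a_{k,i}\mathbf e_k:\ k\in[n],\ j\le i\le J\},\qquad \mathcal V_j^\omega=(\mathcal N_j^\omega)^\perp.$$
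These spaces split over the levels, and $\mathcal V_j^\omega$ increases with $j$.

**Lemma 5.2.** Suppose that $\|\mathbf y_k\|\le21$ for all $k$ and that $\|\mathbf P_{\mathcal N_j^\omega}\mathbf y\|\le2^{-n}$. Then $t_n<3/4$, and
$$\Lambda_s(\mathbf y)=\Lambda_s(\mathbf P_{\mathcal V_j^\omega}\mathbf y)\qquad\text{for all }s\in A_j(\omega).$$

The proofs are in Appendices A and B. The next two propositions are proved in Appendices C and D.

**Proposition 5.3.** There is an absolute $c_1>0$ with the following property. Given $J,b,Q$, there is a dimension $N\le(Q+1)2^{C(J+b)}$ such that, for any sets $A_j(\omega)$ of size at most $S/u$ and any method with at most $Q$ evaluations, some instance in $\mathbb R^N$ satisfies
$$\operatorname{Prob}\Big\{\text{the run follows some }\omega\ \text{ and }\ \|\nabla F(\hat{\mathbf x})\|\le c_1\sqrt{\kappa\Delta/(J+b)}\Big\}\le\frac1{10}.$$

**Proposition 5.4.** There is an absolute $C_2$ such that, for $S\ge16$ and $T\ge1$, Algorithm 4.1 achieves $\mathbb E\|\nabla F(\hat{\mathbf x})\|\le\sqrt{\kappa\Delta/T}$. It uses at most $C_2(S+\sqrt S\,T)$ iterations, at most two batch gradients per iteration, and at most $C_2T$ random bits in total. Its schedule depends only on these bits.

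**Theorem 5.5.** There are absolute constants $c,C$ such that the following statements hold for $S\ge u$ and $K\ge S$.

(1) For every integer $b\ge0$,
$$\mathcal E(K,b)^2\ge c\,\frac{\kappa\Delta}{K/S+b}.$$

(2) If $K\ge CS$ and $0\le b\le K/\sqrt S$, then
$$\mathcal E(K,b)^2\le C\,\frac{\kappa\Delta}{K/S+b}.$$

(3) Suppose that, in each dimension, the schedule of a method has an instance-independent distribution with Shannon entropy at most $H$. Then its worst-case error obeys the bound in (1) with $H$ in place of $b$.

(4) Suppose that a method makes $K/S$ complete passes and changes the order of the batches at most $\nu-1$ times between passes. Then its worst-case error obeys the bound in (1) with $\nu S$ in place of $b$, even if the orders are chosen adaptively.

The proof is in Appendix E. Part (1) shows that accuracy $\varepsilon$ requires $K/S+b\ge cT$. Together with Proposition 5.4, this gives the threshold stated in Section 2. The restriction $b\le K/\sqrt S$ in part (2) is natural: at that value, the bound already reaches the optimal first-order rate for unlimited randomness [6, 7].

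By Lemma 5.1(a), the hard instances are Lipschitz as well as smooth, so they satisfy [1, Assumption 5.1] with $h=0$. Under that assumption alone, no Hessian estimate gives Strategy I a dimension-free guarantee in $\kappa$ and $\Delta$ that beats full-batch descent by more than a constant factor. The same holds for Strategy II with a $b$-bit generator once the number of passes exceeds $b$. The hard instance depends on the generator but not on its seed. These are worst-case statements for large $S$, and they do not conflict with the speedups observed in [1].

## 6. Conclusion

For large $S$ and $K/S$, and for $b\le K/\sqrt S$, the dimension-free error of nonconvex mini-batch optimization is governed by the single quantity $K/S+b$. Two questions remain open. The first is whether the lower bound persists in polynomial dimension. The second is whether it extends to methods that have only $b$ random bits but select batches adaptively, without a fixed list of schedules. For such methods, the case $b=0$ is covered by [2].

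## Appendix A. Proof of Lemma 5.1

**Derivatives of the tag sums.** Fix $k$ and $s$, and drop these subscripts from $E,M,P^\pm$. We claim that every $X\in\{M,P^-,P^+\}$, as a function of $(\mathbf y_{k-1},\mathbf y_k)$, satisfies
$$|X|\le CM,\qquad\|\nabla X\|\le C\sqrt M,\qquad\|\nabla^2X\|\le C. \tag{A.1}$$

Different values of $\omega$ involve disjoint coordinates, so it suffices to treat one. Write $\alpha_i=a_{k,i}$ and $E_i=E^{\omega,i}$. The contribution of $\omega$ to $X$ has the form $\sum_i\alpha_i^2X_i$. Here $|X_i|\le CE_i$, and $X_i$ depends only on the variables $z_{k-1}^{\omega,j}$ and $z_k^{\omega,j}$ with $j\le i$.

Every second partial derivative of $E_i$ or $X_i$ in these variables is bounded by $C$. A nonnegative function $\phi$ on $\mathbb R$ satisfies $|\phi'|^2\le2\|\phi''\|_\infty\,\phi$. Applying this to $E_i$ in each variable shows that every first partial derivative of $X_i$ is bounded by $C\sqrt{E_i}$.

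Hence, the derivative of $X$ in a tag coordinate with index $j$ is bounded by
$$C\sum_{i\ge j}\frac{\alpha_i^2}{\alpha_j}\sqrt{E_i}=C\sum_{i\ge j}2^{-(i-j)}\alpha_i\sqrt{E_i}.$$
Young's convolution inequality gives the gradient bound. A Hessian entry with indices $j,j'$ is bounded by
$$C\sum_{i\ge\max(j,j')}\frac{\alpha_i^2}{\alpha_j\alpha_{j'}}\le C\,2^{-|j-j'|}.$$
The absolute row sums of the Hessian are therefore bounded, which proves (A.1).

**Size of $M$.** We have $\psi(z)\le64z^2$ and $\sum_{i\ge j}a_{k,i}^2\le\frac{16}3a_{k-1,j}^2$. Since $1-\prod(1-\psi)\le\sum\psi$, it follows that
$$M_{k,s}\le342\sum_{(\omega,j):\ s\in A_j(\omega)}(y_{k-1}^{\omega,j})^2.$$
For $\|\mathbf y_{k-1}\|\le21$, we obtain
$$M_{k,s}\le C,\qquad\frac1S\sum_sM_{k,s}\le\frac Cu. \tag{A.2}$$

**Part (a).** By (A.1), (A.2), and the chain rule, each link has gradient and Hessian bounded by $C$ on the range of $\mathbf y(\cdot)$. These bounds persist after composition with the maps $\mathbf U_k^{\mathsf T}\rho$. Each block $\mathbf x_k$ occurs in at most two links, and $\nabla\chi=\rho$ is bounded and $1$-Lipschitz. Thus $\nabla f_s$ is bounded and $\ell$-Lipschitz for an absolute $\ell$. Since $0\le L_{k,s}\le3$ and $\chi\ge0=\chi(\mathbf 0)$, we have $f_s(\mathbf 0)\le0$ and $f_s\ge-3n$.

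**Part (b).** Setting $M=P^-=P^+=0$ in (4.1) gives the link without tags, $\bar L_k=\Psi(t_{k-1})\Theta(t_k)$. By (A.1) and (A.2),
$$\|\nabla L_{k,s}-\nabla\bar L_k\|\le C\big(M_{k,s}+\sqrt{M_{k,s}}\big)\le C\sqrt{M_{k,s}}.$$
The average of the right-hand side over $s$ is at most $C/\sqrt u$. None of these constants depends on $u$, so we can fix $u\ge16$ such that this average is at most $1/32$. Then
$$\nabla_{\mathbf x_k}f=\rho(\mathbf x_k)-D\rho(\mathbf x_k)^{\mathsf T}\mathbf U_k(\varphi_k\mathbf e_k+\mathbf r_k),\qquad\|\mathbf r_k\|\le\tfrac1{16},$$
where
$$\varphi_k=\Psi(t_{k-1})\Theta'(t_k)+\Psi'(t_k)\Theta(t_{k+1})\in[0,16].$$
The second term of $\varphi_k$ is absent for $k=n$.

Suppose that $\|\nabla f(\mathbf x)\|\le1/16$. Then $\|\rho(\mathbf x_k)\|<17$, so $\|\mathbf x_k\|<20$ and $\rho$ is the identity near $\mathbf x_k$. Taking the inner product with $\mathbf U_k\mathbf e_k$ gives $|t_k-\varphi_k|\le1/8$. In particular, $t_k\ge-1/8$.

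If $t_{k-1}\ge3/4$ and $t_k<3/4$, then $\varphi_k\ge1$. This forces $t_k\ge7/8$, a contradiction. Since $t_0=1$, induction gives $t_n\ge3/4$. ∎

## Appendix B. Proof of Lemma 5.2

Call the tags $(\omega,i)$ with $i\ge j$ *hidden*. For a hidden tag and $k\ge1$,
$$|z_k^{\omega,i}-t_k|=\frac{|\langle\mathbf e_k^{\omega,i}-a_{k,i}\mathbf e_k,\mathbf y\rangle|}{a_{k,i}}\le\Big(1+\frac1{a_{k,i}}\Big)2^{-n}\le\frac1{16}. \tag{B.1}$$
For $k=0$, the difference is zero. The tag $(\omega,J)$ is hidden and $a_{n,J}=64$. Therefore $t_n\le21/64+1/16<3/4$.

Every point of the segment from $\mathbf y$ to $\mathbf P_{\mathcal V_j^\omega}\mathbf y$ satisfies the hypotheses of the lemma, because the projector acts level by level. It thus suffices to show that, at any point satisfying these hypotheses, each link $L_{k,s}$ has zero derivative along $\mathcal N_j^\omega$.

*Case 1: $t_{k-1}<0.4$.* Wherever $\beta(M)\ne1$, we have $M<1/100$, and hence $|P^-|\le23M/4<0.06$. The link therefore vanishes on the whole open set $\{t_{k-1}<0.4\}$.

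*Case 2: $t_{k-1}\ge0.4$.* By (B.1), near the point, all hidden tags satisfy $z_{k-1}^{\omega,i}>1/4$ and $|z_{k-1}^{\omega,i}|,|z_k^{\omega,i}|<22$. Because $s\in A_j(\omega)$, the product that defines $E_{k,s}^{\omega,i}$ contains a zero factor for every $i\ge j$. Thus $E_{k,s}^{\omega,i}=1$ locally for all hidden tags.

The remaining functions $E$ involve no hidden tag and no chain coordinate. Consequently, the link depends locally on the chain coordinates and hidden tags only through
$$t_l+\sum_{i\ge j}a_{l,i}\,y_l^{\omega,i},\qquad l\in\{k-1,k\}.$$
The derivative of this expression along $\mathbf e_l^{\omega,i}-a_{l,i}\mathbf e_l$ is $a_{l,i}-a_{l,i}=0$. ∎

## Appendix C. Proof of Proposition 5.3

Take
$$d=D+4410\,nJ\,2^b4^n(Q+1),\qquad N=nd.$$
Draw the matrices $\mathbf U_k$ independently and uniformly, and let $\mathbf U$ be the block-diagonal matrix that they form. Define
$$F_s(\mathbf x)=\frac{\kappa\sigma^2}{\ell}f_s(\mathbf x/\sigma),\qquad\sigma^2=\frac{\ell\Delta}{3n\kappa}.$$
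By Lemma 5.1(a), this is an instance. The scaling is known, so we may regard the method as acting on the $f_s$. We condition on its internal randomness.

**Simulated runs.** For each $\omega$, we simulate the method as follows, starting in stage $1$. When it requests batch $s$, we assign the evaluation to the least stage $j$, not earlier than the current one, with $s\in A_j(\omega)$. If there is no such stage, we abort. Otherwise, we answer with the value and derivatives of
$$f_s^{\omega,j}(\mathbf x)=\sum_k\chi(\mathbf x_k)-\Lambda_s\big(\mathbf P_{\mathcal V_j^\omega}\mathbf y(\mathbf x)\big).$$
The output, if one is produced, counts as one more point and is assigned to stage $J$. A point $\mathbf x$ assigned to stage $j$ is *good* if $\|\mathbf P_{\mathcal N_j^\omega}\mathbf y(\mathbf x)\|<2^{-n}$.

**All points are good with probability at least $9/10$.** The function $f_s^{\omega,j}$ is determined by $\mathbf U\mathbf P_{\mathcal V_j^\omega}$. Since the spaces $\mathcal V_j^\omega$ increase, this matrix determines whether the $r$-th simulated point is assigned to stage $j$. In that case, it also determines the point.

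Condition on this matrix, and let $\mathbf w\in\mathcal N_j^\omega$ be a unit vector in level $k$. Then $\mathbf U_k\mathbf w$ is uniform on the unit sphere of a subspace of dimension at least $d-D$. Hence, the conditional mean of $\langle\mathbf w,\mathbf y(\mathbf x)\rangle^2$ is at most $441/(d-D)$.

We sum over an orthonormal basis of at most $nJ$ such vectors and apply Markov's inequality. The stage assignments of the $r$-th point are disjoint events, so this point exists and fails to be good with probability at most
$$\frac{441\,nJ\,4^n}{d-D}=\frac1{10\cdot2^b(Q+1)}.$$
A union bound over $r$ and $\omega$ proves the claim.

**The true run.** Suppose that all simulated points are good and that the true run follows $\omega$. By induction, the least-stage rule never assigns a later stage than a valid splitting does. It therefore does not abort on the true sequence of batches.

Goodness is an open condition. By Lemma 5.2, $f_s=f_s^{\omega,j}$ in a neighborhood of each simulated query, so all derivatives agree there. By induction on the evaluations, the true run equals the simulation for $\omega$.

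Its output is good, so $t_n<3/4$ by Lemma 5.2, and $\|\nabla f\|>1/16$ by Lemma 5.1(b). In the original scale,
$$\|\nabla F(\hat{\mathbf x})\|>\frac{\kappa\sigma}{16\ell}=\frac1{16}\sqrt{\frac{\kappa\Delta}{3\ell n}}\ge c_1\sqrt{\frac{\kappa\Delta}{J+b}},$$
where we used $n\le7(J+b)$. The event in the proposition thus has probability at most $1/10$ on average over $\mathbf U$, and hence for some fixed $\mathbf U$. ∎

## Appendix D. Proof of Proposition 5.4

For a sample $I$, define
$$\mathbf d_I(\mathbf x',\mathbf x)=\nabla g_I(\mathbf x')-\nabla g_I(\mathbf x)-\nabla g(\mathbf x')+\nabla g(\mathbf x).$$
This map is $2$-Lipschitz in $\mathbf x'$. For fixed arguments, pairwise independence gives
$$\mathbb E\,\mathbf d_I=\mathbf 0,\qquad\mathbb E\|\mathbf d_I\|^2\le\|\mathbf x'-\mathbf x\|^2/|I|. \tag{D.1}$$

**Error at the start of a block.** The error $\mathbf v-\nabla g(\mathbf x_0)$ is a sum of at most $q-1$ terms $\mathbf d_{I'}(\mathbf x_m,\mathbf x_0)$ from earlier blocks. Each $I'$ is independent of the past and of the iterates of its own block. These terms are therefore martingale differences. Since $\|\mathbf x_m-\mathbf x_0\|\le m$,
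$$\mathbb E\|\mathbf v-\nabla g(\mathbf x_0)\|^2\le(q-1)\frac{m^2}{mp}\le1. \tag{D.2}$$

**Error within a block.** The iterates depend on $I$, so (D.1) does not apply to them directly. We condition on $(\mathbf x_0,\mathbf v)$ and introduce the reference sequence
$$\tilde{\mathbf x}_0=\mathbf x_0,\qquad\tilde{\mathbf x}_{t+1}=\tilde{\mathbf x}_t-\Pi\big(\mathbf v+\nabla g(\tilde{\mathbf x}_t)-\nabla g(\mathbf x_0)\big).$$
It is independent of $I$ and stays within distance $m$ of $\mathbf x_0$. Thus $\mathbb E\|\mathbf d_I(\tilde{\mathbf x}_t,\mathbf x_0)\|\le m/\sqrt p$. As $\Pi$ and $\nabla g_I$ are $1$-Lipschitz,
$$\|\mathbf x_{t+1}-\tilde{\mathbf x}_{t+1}\|\le2\|\mathbf x_t-\tilde{\mathbf x}_t\|+\|\mathbf d_I(\tilde{\mathbf x}_t,\mathbf x_0)\|.$$
It follows that $\mathbb E\|\mathbf x_t-\tilde{\mathbf x}_t\|\le(2^t-1)m/\sqrt p$. For $t<m$, we obtain
$$\mathbb E\|\mathbf d_I(\mathbf x_t,\mathbf x_0)\|\le\frac{2^mm}{\sqrt p}\le\frac{4^m}{2\sqrt p}\le2,$$
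because $4^m\le4G^{1/4}$. Together with (D.2), this gives $\mathbb E\|\mathbf v_t-\nabla g(\mathbf x_t)\|\le3$.

**Descent.** Every vector $\mathbf w$ satisfies $\langle\mathbf w,\Pi(\mathbf w)\rangle\ge\|\mathbf w\|-1/4$ and $\|\Pi(\mathbf w)\|\le1$. The descent inequality therefore gives
$$\|\nabla g(\mathbf x_t)\|\le g(\mathbf x_t)-g(\mathbf x_{t+1})+\tfrac34+2\|\mathbf v_t-\nabla g(\mathbf x_t)\|.$$
Averaging over the first $R$ steps bounds the expected gradient norm of $g$ by $128T/R+3/4+6<8$. Hence $\mathbb E\|\nabla F(\hat{\mathbf x})\|\le8\eta=\varepsilon$.

**Cost.** There are at most $R/m+1$ blocks. Each block visits $2mp$ groups, and every $q$-th block also visits all $G$ groups. The total is $O(G+\sqrt G\,T)$ group visits, or $O(S+ST/\sqrt G)$ iterations. Since $G>\min\{S,2^{T+4}\}/2$, this is $O(S+\sqrt S\,T)$.

The number of random bits is at most
$$4(R/m+1)\log G+\log R\le32R+4(T+4)+\log R=O(T).\qquad∎$$

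## Appendix E. Proof of Theorem 5.5

Put $w=\lfloor S/u\rfloor$, so that $w\ge S/(2u)$. In each application of Proposition 5.3, the dimension is fixed before the sets $A_j(\omega)$ are chosen.

**Part (1).** Let $J=\lceil K/w\rceil\le(2u+1)K/S$. Index the listed schedules by $\omega\in[2^b]$, with repetitions if needed. Cut each schedule into $J$ consecutive pieces of length at most $w$, and let $A_j(\omega)$ be the set of batches in the $j$-th piece. Every run follows some $\omega$. Proposition 5.3 then gives an instance with
$$\mathbb E\|\nabla F(\hat{\mathbf x})\|\ge\tfrac9{10}\,c_1\sqrt{\kappa\Delta/(J+b)}.$$

**Part (2).** Assume that $K\ge2C_2S$. If $b\le K/S$, run full-batch gradient descent with step $1/\kappa$ and return the evaluated point with the smallest gradient. Its squared gradient norm is at most $2\kappa\Delta/\lfloor K/S\rfloor$, which suffices.

If $b>K/S$, apply Proposition 5.4 with $T=b/(2C_2)\ge1$. The method uses at most $b$ bits and at most $C_2S+b\sqrt S/2\le K$ iterations. The square of its expected gradient norm is at most $2C_2\kappa\Delta/b\le4C_2\kappa\Delta/(K/S+b)$.

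**Part (3).** Let $\pi$ be the distribution of the schedule. At most $2^{10H}$ schedules have $\pi\ge2^{-10H}$. By Markov's inequality applied to $\log(1/\pi)$, they carry probability at least $9/10$. Repeat part (1) with this list and $b=\lceil10H\rceil$. The gradient lower bound then holds with probability at least $8/10$.

**Part (4).** Let $P=K/S$. Cut every pass at the same fixed positions into $2u$ possibly empty pieces of length at most $w$, so that $J=2uP$. An order determines one of at most $(2u)^S$ assignments of batches to pieces. There are at most $2^P$ choices for the passes at which the order changes. Hence, at most $2^P(2u)^{\nu S}$ sequences $(A_1,\dots,A_J)$ occur. Proposition 5.3 with $b=P+\lceil\nu S\log(2u)\rceil$ completes the proof. ∎
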